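# A Range Law for the kNN Estimator of a Nonsymmetric Dependence Measure Applied to Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unilateral dependence measure $o(X,Y)$, built on Onicescu's information energy, has been used to decide which of two time series depends more on the other. We determine what its kNN plug-in estimator computes when the series are random walks. The steps are i.i.d. and centered, with finite variance and bounded joint and marginal densities, and their two coordinates may be dependent. The numbers of neighbors, at least three in the plane and two on the line, are fixed or grow sublinearly. We prove that $\hat o(X,Y)/\hat o(Y,X)$ is asymptotically the range of $Y$ divided by the range of $X$, and that the estimated direction almost surely reverses infinitely often. The proof rests on a law of large numbers for joint and marginal neighbor distances, which also shows that the kNN mutual information diverges, even for independent walks. With Silverman's numbers of neighbors and a fourth moment condition, the range law extends to linearly dependent increments and to cointegrated series.

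**Keywords:** information energy, nonsymmetric dependence measure, nearest neighbors, financial time series, spurious dependence, local time.

## 1 Introduction

Dependence measures are usually justified for independent samples and then applied to whatever data are available. The gap matters most when a measure is read as a statement about influence.

The information energy of a random variable $X$ with density $f$ is $IE(X)=E f(X)$. Caţaron, Andonie and Chueh [3] study the unilateral measure

$$o(X,Y)=IE(X|Y)-IE(X),\qquad IE(X|Y)=E\,\frac{f(X,Y)}{f(Y)},\tag{1}$$

and estimate it by the $k$-th nearest neighbor (kNN) method. They compare $o(X,Y)$ with $o(Y,X)$ to decide which variable influences the other more. Their theory concerns independent observations, whereas their applications concern temperature records and company financial series. The standard null model for a financial series is a random walk. We therefore ask: *when the data are two random walks, what decides the estimated direction of dependence?*

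Earlier work approaches this question from two sides.

**Approach I: kNN estimation from stationary samples.** The kNN entropy estimator goes back to Kozachenko and Leonenko [11]. Leonenko *et al.* [12] treat integrals of powers of a density, and Berrett *et al.* [1] obtain efficiency for the entropy. Penrose and Yukich [13] give general laws of large numbers for such statistics. These results assume independent data. Young and Dunson [20] bound the bias of the entropy estimator for stationary $\psi$-mixing series. In each case there is a fixed density to estimate.

**Approach II: spurious dependence between random walks.** Yule's nonsense correlation [21] was explained by Phillips [14], and its variance was computed by Ernst *et al.* [8]. Xie and Zhu recently obtained Brownian limits for rank correlations [19] and for nonlinear coefficients such as distance correlation [22]. These coefficients have finite counterparts for Brownian paths. The measure (1) does not, because the occupation measure of planar Brownian motion has no density. Closer to our problem, kernel density estimates of a single integrated series converge, after scaling, to local time [18], and Černý [4] proved laws of large numbers for the visit counts of a planar lattice walk. Neither result describes a joint and a marginal estimate together, or allows division by the marginal estimate near the extremes of the path.

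**Contributions.** Under Assumptions A and B below, we prove a law of large numbers for the pair of joint and marginal kNN density estimates along a random walk. It gives the limits of the estimated information energies and mutual information (MI). Our main result is

$$\frac{\hat o(X,Y)}{\hat o(Y,X)}=(1+o_P(1))\,\frac{\max_i Y_i-\min_i Y_i}{\max_i X_i-\min_i X_i}.$$

The series with the wider range is thus declared the more influential one. To our knowledge, these are the first limit theorems for kNN information measures of dependence between random walks.

Section 2 defines the estimators and the model. Section 3 gives the law of large numbers, and Section 4 the range law. Section 5 contains applications, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

### 2.1 The kNN estimators

We observe $Z_i=(X_i,Y_i)\in\mathbb R^2$ for $1\le i\le n$. Let $R_i$ be the Euclidean distance from $Z_i$ to its $k_2$-th nearest neighbor among the other points. Let $R_i^X$ and $R_i^Y$ be the $k_1$-th neighbor distances of $X_i$ and $Y_i$ within their own series. Put

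$$\hat f(Z_i)=\frac{k_2}{n\pi R_i^2},\qquad \hat f(X_i)=\frac{k_1}{2nR_i^X},\qquad \hat f(Y_i)=\frac{k_1}{2nR_i^Y}.$$

As in [3], their averages over $i$ are the estimates $\widehat{IE}(X,Y)$, $\widehat{IE}(X)$ and $\widehat{IE}(Y)$. The plug-in version of (1) is

$$\widehat{IE}(X|Y)=\frac1n\sum_{i=1}^n\frac{\hat f(Z_i)}{\hat f(Y_i)},\qquad \hat o(X,Y)=\widehat{IE}(X|Y)-\widehat{IE}(X).\tag{2}$$

Formula (13) of [3] differs from (2). There the marginal estimate cancels from the conditional term, which becomes symmetric in the two series. The difference between the two directions is then identically $\widehat{IE}(Y)-\widehat{IE}(X)$, whose limit follows from Theorem 6. We keep the denominator that (1) requires, so that the joint data can affect the comparison.

We also consider the MI estimate formed from three Kozachenko–Leonenko entropies. With $\psi$ the digamma function, it is

$$\widehat{MI}=\frac1n\sum_{i=1}^n\log\frac{\hat f(Z_i)}{\hat f(X_i)\hat f(Y_i)}+[\psi(k_2)-\log k_2]-2[\psi(k_1)-\log k_1].$$

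### 2.2 Random walks and local time

The following assumptions hold throughout.

**Assumption A.** $Z_i=\xi_1+\dots+\xi_i$, where the $\xi_j$ are i.i.d. with mean zero and finite covariance matrix $\Sigma$. The vector $\xi_1$ and each of its coordinates have bounded densities.

**Assumption B.** $k_1\ge2$ and $k_2\ge3$ are nonrandom and $o(n)$. Each is either constant or tends to infinity.

The matrix $\Sigma$ is nonsingular. We write $\sigma_X^2,\sigma_Y^2$ for its diagonal entries and $\rho$ for its correlation, and we set

$$c=\frac1{2\pi\sqrt{\det\Sigma}},\qquad \ell=\log\frac n{k_2}\to\infty .$$

The letter $C$ denotes constants that do not depend on $n$.

We use the local limit theorem [2, Theorem 19.1]. If a centered walk in $\mathbb R^d$ has steps with finite variance and a bounded density, then the density $p_j$ of its $j$-th position satisfies

$$\sup_z\left|j^{d/2}p_j(z)-\varphi(z/\sqrt j)\right|\to0,\tag{3}$$

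where $\varphi$ is the centered normal density with the covariance of one step.

Let $W_n$ be the polygonal path with $W_n(i/n)=Z_i/\sqrt n$ and $W_n(0)=0$. By Donsker's theorem it converges in law to a Brownian motion $W=(W^X,W^Y)$ on $[0,1]$ with covariance $\Sigma$. The estimates of Section 2.1 are functions of $W_n$, so we may use a Skorokhod representation in which $W_n\to W$ uniformly, almost surely. Limits in probability that involve $W$ refer to this representation. On the original space they give joint convergence in distribution.

Let $L_Y$ be the continuous occupation density, or local time, of $W^Y$ [16, Chapter VI]. Thus $\int_0^1h(W^Y(s))\,ds=\int h(y)L_Y(y)\,dy$. Let $\Delta_n^Y=\max_{i\le n}Y_i-\min_{i\le n}Y_i$, and let $\Delta^Y$ be the range of $W^Y$, so that $\Delta_n^Y/\sqrt n\to\Delta^Y>0$. We use the same notation for $X$.

Finally, let $\Gamma,G_1,G_2$ be independent of each other and of $W$. The variable $\Gamma$ has the Gamma$(2,1)$ law. If $k_d$ is constant, then $k_d/G_d$ has the Gamma$(k_d,1)$ law. If $k_d\to\infty$, then $G_d=1$. In both cases

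$$E[1/G_d]=1,\qquad \mu_d:=EG_d=\lim\frac{k_d}{k_d-1}.$$

The factor $\mu_d$ is already present for independent data. It is omitted in [3] and removed in [12] by using $k_d-1$ in the numerator. It will cancel when the two directions are compared.

## 3 Asymptotic behavior of the kNN density estimates

The joint and marginal estimates need different normalizations:

$$A_i=\frac n\ell\,\hat f(Z_i),\qquad B_i=\sqrt n\,\hat f(Y_i).$$

The first two lemmas control their tails. A large neighbor distance requires both the past and the future of the walk to make few visits near the current point. This gives the exponent larger than one that we need in order to divide by $B_i$.

**Lemma 1.** *Let $S$ be the walk $Y$, with $d=1$, or the walk $Z$, with $d=2$. For $1\le k<n$, let $D_i$ be the distance from $S_i$ to its $k$-th nearest neighbor, and put $g(r)=\sum_{j=1}^n\min\{1,r^dj^{-d/2}\}$. For all $r>0$ and integers $1\le q\le k$,*

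$$P(D_i\le r)\le C_q\left(\frac{g(r)}k\right)^q,\qquad \frac1n\sum_{i=1}^nP(D_i>r)\le C\left(\frac k{g(r)}\right)^{9/5}.$$

*The constants do not depend on $n$, $k$, $i$ or $r$.*

**Proof:** See the Appendix. □

**Lemma 2.** *Let $w(a,b)=a^{11/4}+a^{-7/4}+b^{7/4}+b^{-7/4}$ and $\Omega_K=\{\max_{i\le n}|Z_i|\le K\sqrt n/2\}$. For each $K\ge1$,*

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nE\left[w(A_i,B_i)\mathbf 1_{\Omega_K}\right]<\infty .$$

**Proof:** See the Appendix. □

The next two lemmas separate the time scales. The joint estimate is determined by $o(n)$ steps around time $i$, whereas the marginal estimate is determined by the rest of the path.

**Lemma 3.** *Let $m=\lfloor n/\ell\rfloor$, and define $A_i'$ like $A_i$, but using only the neighbors $Z_j$ with $|j-i|\le m$. If $i=\lceil sn\rceil$ with $0<s<1$, then $A_i'$ converges in distribution to $c\Gamma G_2$, and $A_i/A_i'\to1$ in probability.*

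**Proof:** See the Appendix. □

**Lemma 4.** *Let $0<s_1<s_2<1$, $i_\alpha=\lceil s_\alpha n\rceil$ and $\Lambda_\alpha=L_Y(W^Y(s_\alpha))$. Then, in distribution,*

$$\left(A_{i_1},A_{i_2},B_{i_1},B_{i_2},W_n^Y\right)\to\left(A^{(1)},A^{(2)},\Lambda_1G^{(1)},\Lambda_2G^{(2)},W^Y\right).$$

*Here the $A^{(\alpha)}$ are copies of $c\Gamma G_2$, the $G^{(\alpha)}$ are copies of $G_1$, and these four variables and $W^Y$ are independent.*

**Proof:** See the Appendix. □

We pass from two points to the whole sample by a second moment argument, as in [13], except that the limit is now random.

**Theorem 5** (*Law of Large Numbers*)**.** *Let $\phi$ be continuous on $(0,\infty)^2$, with $|\phi|^{1+\varepsilon}\le Cw$ for some $\varepsilon>0$. Put $\bar\phi(\lambda)=E\phi(c\Gamma G_2,\lambda G_1)$. Then, in probability,*

$$\frac1n\sum_{i=1}^n\phi(A_i,B_i)\to\int_{\{L_Y>0\}}\bar\phi(L_Y(y))\,L_Y(y)\,dy.\tag{4}$$

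**Proof:** Denote the two sides by $\Phi_n$ and $\Phi$. Then

$$\Phi_n=\int_0^1\phi(A_{\lceil sn\rceil},B_{\lceil sn\rceil})\,ds,\qquad \Phi=\int_0^1\bar\phi\left(L_Y(W^Y(s))\right)ds .$$

Suppose first that $\phi$ is bounded, and let $h$ be a bounded continuous function on $C[0,1]$. Lemma 4 and bounded convergence give

$$E\Phi_n^2\to E\Phi^2,\qquad E[\Phi_nh(W_n^Y)]\to E[\Phi h(W^Y)].$$

Hence $\|\Phi_n-h(W_n^Y)\|_2\to\|\Phi-h(W^Y)\|_2$. Since $h(W_n^Y)\to h(W^Y)$ in $L^2$,

$$\limsup_{n\to\infty}\|\Phi_n-\Phi\|_2\le2\|\Phi-h(W^Y)\|_2 .$$

The variable $\Phi$ is a bounded measurable function of $W^Y$, so the choice of $h$ makes the right side arbitrarily small.

In the general case we may assume $\phi\ge0$. Let $\Phi_n^M$ and $\Phi^M$ correspond to $\min\{\phi,M\}$. We have $\phi-\min\{\phi,M\}\le CM^{-\varepsilon}w$, and $P(\Omega_K^c)\le C/K^2$ by Doob's inequality. By Lemma 2, for every $\eta>0$,

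$$\limsup_{n\to\infty}P(\Phi_n-\Phi_n^M>\eta)\le \frac C{K^2}+\frac{C_K}{\eta M^{\varepsilon}} .$$

Letting $M\to\infty$ and then $K\to\infty$ shows that the truncation error is negligible. It also shows that $\Phi^M$ is Cauchy in probability. Since $\Phi^M\uparrow\Phi$, the limit is finite and (4) follows. □

**Theorem 6** (*Information Energy and MI*)**.** *Let $\kappa=\mu_2/(\pi\sqrt{\det\Sigma})$ and $H(L)=-\int L\log L$. In probability,*

$$\sqrt n\,\widehat{IE}(Y)\to\mu_1\int L_Y^2,\qquad \frac n\ell\,\widehat{IE}(X,Y)\to\kappa,$$

$$\widehat{MI}-\log\log\frac n{k_2}\to H(L_X)+H(L_Y)+\log c+\psi(2).$$

**Proof:** The first two limits are (4) with $\phi=b$ and $\phi=a$, since $E[c\Gamma G_2]=2c\mu_2=\kappa$. For the third, the ratio inside the logarithm in $\widehat{MI}$ equals $\ell A_i/(B_i^XB_i)$, where $B_i^X=\sqrt n\,\hat f(X_i)$. Apply (4) to $\log a$ and $\log b$, and to $\log b$ with the two series exchanged. We have $E\log\Gamma=\psi(2)$ and $E\log G_d=\lim[\log k_d-\psi(k_d)]$. The latter terms cancel the corrections in $\widehat{MI}$. □

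In particular, the estimated MI of two independent walks tends to infinity.

## 4 The kNN $o(X,Y)$ estimator

We can now answer the question of the Introduction.

**Theorem 7** (*Range Law*)**.** *Under Assumptions A and B, in probability,*

$$\frac{n\,\hat o(X,Y)}{\ell\,\Delta_n^Y}\to\kappa,\qquad \frac{n\,\hat o(Y,X)}{\ell\,\Delta_n^X}\to\kappa.\tag{5}$$

*Consequently,*

$$\frac{\hat o(X,Y)}{\hat o(Y,X)}=(1+o_P(1))\,\frac{\Delta_n^Y}{\Delta_n^X}.\tag{6}$$

**Proof:** Take $\phi(a,b)=a/b$. Young's inequality with exponents $18/7$ and $18/11$ gives $\phi^{77/72}\le a^{11/4}+b^{-7/4}$, so Theorem 5 applies. Since $E[1/G_1]=1$, we have $\bar\phi(\lambda)=\kappa/\lambda$. The local time cancels in (4), leaving

$$\frac{\sqrt n}\ell\,\widehat{IE}(X|Y)=\frac1n\sum_{i=1}^n\frac{A_i}{B_i}\to\kappa\cdot\operatorname{Leb}\{y:L_Y(y)>0\}.$$

Local time vanishes at levels that are not visited. For a fixed $y$, the strong Markov property shows that $L_Y(y)>0$ almost surely on the event that $y$ is hit before time 1. By Fubini's theorem, the Lebesgue measure above equals $\Delta^Y$.

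By Theorem 6, $(\sqrt n/\ell)\,\widehat{IE}(X)=O_P(1/\ell)$. Together with $\Delta_n^Y/\sqrt n\to\Delta^Y$, this proves the first limit in (5). The second follows by exchanging the series, which leaves $\kappa$ unchanged. □

For comparison, Gaussian steps give the population value

$$o(X_n,Y_n)=\frac{(1-\rho^2)^{-1/2}-1}{2\sigma_X\sqrt{\pi n}},$$

which is zero for independent walks. The estimate has the larger order $\ell/\sqrt n$, whether or not the walks are independent.

## 5 Applications

### 5.1 The probability of each direction

**Corollary 8.** *The probability that $\hat o(X,Y)>\hat o(Y,X)$ tends to $P(\Delta^Y>\Delta^X)$. If $\sigma_X=\sigma_Y$, this limit is $1/2$. If $\rho=0$ and $x=\sigma_X/\sigma_Y$, it is*

$$\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{1+\pi jx\tanh(\pi jx/2)}{j^2\cosh^2(\pi jx/2)}.\tag{7}$$

**Proof:** By (5), the first claim follows if $P(\Delta^Y=\Delta^X)=0$. Write $W^Y(t)=V(t)+t\zeta$, where $\zeta$ is a nondegenerate normal variable independent of $(V,W^X)$. This is obtained by regressing $W^Y$ on $W^X$ and splitting the residual into a bridge and its endpoint.

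Given $(V,W^X)$, the range $\Delta^Y$ is a convex function of $\zeta$. At each point it has a nonzero subgradient, namely the time of a maximum minus the time of a minimum. It therefore takes each value at most twice, and ties have probability zero.

If $\sigma_X=\sigma_Y$, then $W^X$ and $W^Y$ are exchangeable, which gives $1/2$.

For the range $\Delta$ of a standard Brownian motion, the law of $\theta=\Delta^{-2}$ is classical [9, 10]:

$$P(\theta>t)=\sum_{j\text{ odd}}\left(8t+\frac8{\pi^2j^2}\right)e^{-\pi^2j^2t/2},\qquad Ee^{-\lambda\theta}=\frac1{\cosh^2\sqrt{\lambda/2}}.$$

If $\rho=0$, we need $P(\theta_1>x^2\theta_2)$ for independent copies of $\theta$. Put $t=x^2\theta_2$ in the series and take expectations term by term. The Laplace transform and its derivative at $\lambda=\pi^2j^2x^2/2$ give (7). □

At $x=2$, the value of (7) is about $0.044$. Thus, of two independent walks, the one with twice the volatility is declared more influential with limiting probability about $0.956$.

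### 5.2 Financial time series

In [3], the estimates are updated as new observations arrive, and their evolution is related to historical events. For the estimator (2), large reversals occur even when the mechanism generating the data never changes.

**Corollary 9** (*Reversals*)**.** *Almost surely, for every $x>1$, each of the events*

$$\hat o(X,Y)>x\,\hat o(Y,X)>0\qquad\text{and}\qquad \hat o(Y,X)>x\,\hat o(X,Y)>0$$

*occurs for infinitely many $n$.*

**Proof:** We work with one infinite walk. Choose a deterministic subsequence along which (5) holds almost surely, and let $\tau$ be the upper limit of $\Delta_n^Y/\Delta_n^X$ along it. Both ranges tend to infinity, and discarding finitely many initial steps changes them by bounded amounts. Hence $\tau$ is almost surely constant, by Kolmogorov's zero-one law.

For every $x$ we have $P(\tau\ge x)\ge P(\Delta^Y>x\Delta^X)$. This is positive, because $W$ has full support among continuous paths starting at zero. So $\tau=\infty$. The same argument applies with the series exchanged. □

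We next allow one series to lead the other. We use Silverman's rule [17], as recommended in [3]:

$$k_1\asymp n^{4/5},\qquad k_2\asymp n^{2/3}.\tag{8}$$

**Theorem 10** (*Dependent Increments*)**.** *Assume (8), and let $Z$ satisfy Assumption A. Let $Z_i^*=Z_i+U_i$, where $\sup_iE|U_i|^4<\infty$ and the $U_i$ may depend on $Z$ in any way. Then Theorem 7 and Corollary 8 hold for the estimates and sample ranges computed from $Z^*$.*

**Proof:** A union bound gives $\max_{i\le n}|U_i|=O_P(n^{1/4})$. Apply Lemma 1 with $r=n^{0.28}$. On the line, $g(r)=O(n^{0.78})$, and in the plane, $g(r)=O(n^{0.56}\log n)$. In both cases $g(r)/k_d=O(n^{-0.02})$. Taking $q=51$ and summing over $i$, we obtain

$$P\left(\min_{i\le n}\min\{R_i,R_i^X,R_i^Y\}>n^{0.28}\right)\to1.\tag{9}$$

The perturbation changes each neighbor distance and each range by at most $2\max_i|U_i|$. All density estimates are therefore multiplied by $1+o_P(1)$, uniformly in $i$. So are the marginal energies, the conditional energies and the ranges. The marginal energies remain negligible, so (5) is preserved, and the other claims follow from it. □

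Suppose that $Z_0^*=0$ and that the increments of $Z^*$ are $\sum_{j\ge0}\Psi_j\varepsilon_{i-j}$. Assume that $\sum_j j\|\Psi_j\|<\infty$ and that the $\varepsilon_i$ are i.i.d. and centered, with finite fourth moment. The Beveridge–Nelson decomposition [15] gives the form required by Theorem 10, provided that $\xi_i=(\sum_j\Psi_j)\varepsilon_i$ satisfies Assumption A.

For example, take independent standard normal variables $\eta_i,\eta_i'$, a number $|\rho|<1$, and

$$Y_i^*-Y_{i-1}^*=\eta_i,\qquad X_i^*-X_{i-1}^*=\rho\,\eta_{i-1}+\sqrt{1-\rho^2}\,\eta_i'.$$

For $\rho\ne0$, the series $Y^*$ drives $X^*$ with a delay of one step, and there is no feedback. Nevertheless, under (8), the probability of reporting this direction tends to $1/2$, however close $\rho$ is to 1.

### 5.3 Sensor data with a common trend

Two sensors may follow the same wandering signal, which makes their records cointegrated. The range law holds here too.

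**Theorem 11** (*Common Trend*)**.** *Assume (8), and let $Y$ be as in Assumption A. Let $Z_i^*=(\beta Y_i,Y_i)+U_i$, where $\beta\ne0$, $\sup_iE|U_i|^4<\infty$, and the points $Z_i^*$ are almost surely distinct. Then (6) holds for $Z^*$, and both of its sides tend to $1/|\beta|$ in probability.*

**Proof:** The ratio of the ranges tends to $1/|\beta|$ because $\max_i|U_i|=O_P(n^{1/4})$. The bound on $R_i^Y$ in (9) gives, uniformly in $i$,

$$\hat f(Y_i^*)=(1+o_P(1))\hat f(Y_i),\qquad \hat f(X_i^*)=(1+o_P(1))\hat f(Y_i)/|\beta| .$$

Hence $\widehat{IE}(X^*|Y^*)/\widehat{IE}(Y^*|X^*)\to1/|\beta|$, and both marginal energies are $O_P(n^{-1/2})$. It remains to show that the conditional energies have larger order.

Cover the range of $Y$ by intervals of length $n^{1/4}$. Each contains at most $k_2$ points whose $k_2$-th neighbor is farther away than $n^{1/4}$. Apart from $O_P(n^{11/12})$ indices, the joint radius of $Z_i^*$ is therefore at most

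$$\sqrt{1+\beta^2}\,n^{1/4}+2\max_i|U_i|=O_P(n^{1/4}).$$

Also, $\hat f(Y_i^*)\le2\widehat{IE}(Y^*)$ for at least half of the indices. Keeping only the indices with both properties in (2) gives $1/\widehat{IE}(X^*|Y^*)=O_P(n^{1/3})$. The marginal energies are thus negligible. □

## 6 Conclusion

Under Assumptions A and B, the kNN estimate of $o(X,Y)$ is asymptotically the range of $Y$ times a deterministic factor that is the same in both directions. A preferred direction, a reversal of that direction, and a large estimated MI all arise for independent walks. None of them is by itself evidence of influence. In this model, the measure should be applied to the increments, which do form an independent sample.

The results are asymptotic. The neglected marginal term is smaller than the leading term only by a logarithmic factor, so we make no numerical claim about short records such as those in [3]. Walks with drift, vector-valued $X$ or $Y$, and the choice $k_2=2$ are not covered.

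## Appendix

### Proof of Lemma 1

By (3) and the boundedness of the step density, there is a $j_0$ such that, for all $r>0$,

$$\sup_zP(|S_j-z|\le r)\le C\min\{1,r^dj^{-d/2}\}\quad(j\ge1),\tag{10}$$

$$P(|S_j|\le r)\ge C^{-1}\min\{1,r^dj^{-d/2}\}\quad(j\ge j_0).\tag{11}$$

Let $N_\nu=\#\{1\le j\le\nu:|S_j|\le r\}$. The numbers $N^-$ and $N^+$ of earlier and later sample points within distance $r$ of $S_i$ are independent. They have the laws of $N_{i-1}$ and $N_{n-i}$.

The Markov property and (10) give $E\binom{N_\nu}q\le(Cg(r))^q$ for $\nu\le n$. By Vandermonde's identity,

$$\binom kqP(D_i\le r)\le E\binom{N^-+N^+}q\le(q+1)(Cg(r))^q .$$

Since $\binom kq\ge(k/q)^q$, the first bound follows.

For the second bound we adapt the last visit argument of Dvoretzky and Erdős [6] to show that

$$P(N_\nu<k)\le\frac{Ck}{1+EN_\nu}.\tag{12}$$

This is trivial for $\nu=0$. Otherwise, partition $\mathbb R^d$ into cubes of diameter $r$, and let $V$ be the number of cubes visited by $S_1,\dots,S_\nu$. Call a time $i\le\nu$ *sparse* if fewer than $k$ of $S_{i+1},\dots,S_{i+\nu}$ lie within $r$ of $S_i$. Only the last $k$ visits to a cube up to time $\nu$ can be sparse. Hence $\nu P(N_\nu<k)\le k\,EV$.

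For each visited cube, with first visit at time $\tau\le\nu$, count the times $j\in[\tau,\tau+\nu]$ with $|S_j-S_\tau|\le r$. By the strong Markov property, the expected total is $(1+EN_\nu)EV$. Each $j\le2\nu$ is counted for a bounded number of cubes, so the total is at most $C\nu$. This proves (12).

The terms of $g(r)$ are nonincreasing and at most 1. By (11), for $0\le\nu<n$,

$$1+EN_\nu\ge C^{-1}\sum_{j=1}^{\nu+1}\min\{1,r^dj^{-d/2}\}\ge C^{-1}\,\frac{\nu+1}n\,g(r).$$

Using (12) and $\min\{1,x\}\le x^{9/10}$, we obtain

$$P(D_i>r)\le P(N^-<k)P(N^+<k)\le C\left(\frac k{g(r)}\right)^{9/5}\left(\frac ni\cdot\frac n{n-i+1}\right)^{9/10}.$$

The last factor has a bounded average over $i$. □

### Proof of Lemma 2

Let $t\ge1$, and let $n$ be so large that $\ell\ge1$. On $\Omega_K$, all neighbor distances are at most $K\sqrt n$. For the lower tails of $A_i$ and $B_i$, we therefore need only radii $r\le K\sqrt n$.

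On the line, $g(r)\le2r\sqrt n$ for all $r$, and $g(r)\ge r\sqrt n/K$ for $r\le K\sqrt n$. Since $B_i=k_1/(2\sqrt nR_i^Y)$, Lemma 1 with $q=2$ gives

$$P(B_i\ge t)\le Ct^{-2},\qquad \frac1n\sum_iP(B_i<1/t,\ \Omega_K)\le C_Kt^{-9/5}.$$

In the plane, comparison with integrals gives

$$r^2\log\frac n{1+r^2}\le g(r)\le r^2\left(1+\log^+\frac n{r^2}\right).\tag{13}$$

Recall that $A_i=k_2/(\pi\ell R_i^2)$. For $r^2=k_2/(\pi\ell t)$, the upper bound in (13) is at most $Ck_2(1+\log t)/t$. Lemma 1 with $q=3$ gives

$$P(A_i\ge t)\le C\left(\frac{1+\log t}t\right)^3 .$$

Now let $r^2=tk_2/(\pi\ell)\le K^2n$, so that $1+r^2\le tk_2$. If $\log t\le\ell/2$, then (13) gives $g(r)\ge tk_2/(2\pi)$. Otherwise, $g(r)\ge r^2/K^2\ge tk_2/(2\pi K^2\log t)$. In both cases,

$$\frac1n\sum_iP(A_i<1/t,\ \Omega_K)\le C_K\left(\frac{1+\log t}t\right)^{9/5}.$$

Since $11/4<3$ and $7/4<9/5$, integrating the four tail bounds proves the lemma. □

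### Proof of Lemma 3

We use the moment argument behind the exponential law for planar occupation times [5, 7], with a disk that depends on $n$. Fix $u>0$ and an integer $q\ge1$, and put $r^2=uk_2/(\pi\ell)$. We claim that

$$\sum_{j=1}^\nu P(|Z_j+z|\le r)=(1+o(1))\,cuk_2,\tag{14}$$

uniformly for $|z|\le r$ and $\lfloor m/q\rfloor\le\nu\le n$.

Split the sum at $J=\lceil k_2\ell\rceil$. By (10), and (13) with $J$ in place of $n$, the terms $j\le J$ contribute $O(r^2\log\ell)=o(k_2)$. Since $J\to\infty$ and $r^2/J\to0$, (3) shows that the remaining terms equal $(1+o(1))c\pi r^2/j$, uniformly. Finally, $\log(\nu/J)=\ell+O(\log\ell)$. This proves (14).

Let $N_\nu$ count the visits of $Z_1,\dots,Z_\nu$ to the disk of radius $r$ about zero, where $m\le\nu\le n$. Expand $E\binom{N_\nu}q$ over increasing visit times. Allowing each gap between visits to be at most $n$ gives an upper bound, and restricting each to at most $\lfloor m/q\rfloor$ gives a lower bound. The Markov property and (14) yield

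$$E\binom{N_\nu}q=(1+o(1))(cuk_2)^q .$$

Let $\mathcal E$ be a standard exponential variable. If $k_2$ is constant, these are the binomial moments of a Poisson variable with random mean $cuk_2\mathcal E$. If $k_2\to\infty$, they show that the moments of $N_\nu/k_2$ tend to those of $cu\mathcal E$. Both laws are determined by their moments.

Adding the independent past and future counts around $i$ replaces $\mathcal E$ by $\Gamma$. The event $A_i\ge1/u$ means that the total count is at least $k_2$. Its probability therefore tends to $P(c\Gamma G_2\ge1/u)$, and the same holds for $A_i'$.

The variables $\log A_i'\le\log A_i$ thus have the same limit law. The nonnegative difference of their arctangents has mean tending to zero. By tightness, $\log A_i-\log A_i'\to0$ in probability. □

### Proof of Lemma 4

Fix $u_1,u_2>0$. Let $I_\alpha$ be the closed interval with center $Y_{i_\alpha}$ and length $u_\alpha k_1/\sqrt n$. Let $M_\alpha$ count the times $j\ne i_\alpha$ with $Y_j\in I_\alpha$. Then

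$$\{B_{i_\alpha}\ge1/u_\alpha\}=\{M_\alpha\ge k_1\}.\tag{15}$$

Let $\mathcal G_n$ be generated by the steps $\xi_j$ in the two windows $i_\alpha-m<j\le i_\alpha+m$. For a continuous $F$ with values in $[0,1]$, the variable $F_n=F(A'_{i_1},A'_{i_2})$ is $\mathcal G_n$-measurable. The windows are eventually disjoint, so Lemma 3 gives $EF_n\to\bar F:=EF(A^{(1)},A^{(2)})$.

Let $T\subset(0,1]$ be a finite set containing $s_1$ and $s_2$. Let $h\ge0$ be continuous on $\mathbb R^T$, with compact support inside the set of vectors with distinct coordinates. Put

$$h_n=h\left((Y_{\lceil sn\rceil}/\sqrt n)_{s\in T}\right),\qquad h_\infty=h\left((W^Y(s))_{s\in T}\right).$$

Write $(M)_q=M(M-1)\cdots(M-q+1)$. We will prove that, for $q_1,q_2\ge0$ and $q=q_1+q_2$,

$$k_1^{-q}\,E\left[F_nh_n(M_1)_{q_1}(M_2)_{q_2}\right]\to\bar F\;E\left[h_\infty(u_1\Lambda_1)^{q_1}(u_2\Lambda_2)^{q_2}\right].\tag{16}$$

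*Step 1: expansion.* The product of factorials counts tuples $(j_1,\dots,j_q)$ consisting of $q_1$ distinct visits to $I_1$ and $q_2$ distinct visits to $I_2$. The intervals have length $o(\sqrt n)$. So, for large $n$ and on $\{h_n\ne0\}$, they are disjoint, and $I_\alpha$ contains no $Y_{\lceil sn\rceil}$ with $s\in T\setminus\{s_\alpha\}$. We may therefore sum over tuples whose entries differ from each other and from all the times $\lceil sn\rceil$.

Call these entries and the times $\lceil sn\rceil$ *marked*. Let $\gamma_1,\gamma_2,\dots$ be the successive gaps between marked times, starting from 0, divided by $n$. Fix $\delta>0$ smaller than all gaps of $T\cup\{0\}$.

*Step 2: tuples with a gap below $\delta$.* The joint density of $Y/\sqrt n$ at the marked times is at most $C\prod_v\gamma_v^{-1/2}$. The rescaled intervals have lengths $u_\alpha k_1/n$, and $h$ has compact support. Since $F_n\le1$, each tuple contributes at most $Cn^{-q}\prod_v\gamma_v^{-1/2}$ to the left side of (16).

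For $a,b>0$ we have $\sum_{0<j<N}j^{a-1}(N-j)^{b-1}\le CN^{a+b-1}$. Applying this repeatedly, for each ordering of the marked times, gives

$$n^{-q}\sum_{j_1,\dots,j_q}\prod_v\gamma_v^{-3/4}\le C .$$

There are $O(\delta n^q)$ tuples with a gap below $\delta$. By Hölder's inequality, they contribute $O(\delta^{1/3})$.

*Step 3: the other tuples.* Given $\mathcal G_n$, the increments between marked times are independent. Each is a sum of at least $\delta n-4m$ unconditioned steps plus a known shift. By Doob's inequality, all shifts are $O_P(\sqrt m)=o_P(\sqrt n)$, uniformly.

By (3), the conditional joint density of $Y/\sqrt n$ at the marked times is therefore bounded by a constant $C_\delta$. It differs from the corresponding Brownian density by $o_P(1)$, uniformly in the tuple and in the arguments.

For $t=(t_1,\dots,t_q)$, let $p_t$ be the joint density of $(W^Y(s))_{s\in T}$ and $W^Y(t_1),\dots,W^Y(t_q)$. Put

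$$Q(t)=\int h(y)\,p_t\big(y;\underbrace{y_{s_1},\dots,y_{s_1}}_{q_1},\underbrace{y_{s_2},\dots,y_{s_2}}_{q_2}\big)\,dy .$$

The rescaled intervals shrink to points. Each remaining tuple thus contributes

$$n^{-q}\left(\bar F\,u_1^{q_1}u_2^{q_2}\,Q(j_1/n,\dots,j_q/n)+o(1)\right),$$

uniformly. Let $n\to\infty$ in this Riemann sum, and then let $\delta\downarrow0$. By Step 2, the left side of (16) tends to $\bar F\,u_1^{q_1}u_2^{q_2}\int_{[0,1]^q}Q$.

*Step 4: identification of the limit.* Reading $W^Y$ forward and backward from $s_\alpha$ shows that $\Lambda_\alpha$ is a sum of two independent Brownian local times at zero. By Lévy's theorem, it is almost surely positive and has Gaussian tails. By the strong Markov property, $L_Y(W^Y(s_\alpha)+y)$ is stochastically smaller than $\Lambda_\alpha$ for each $y$. Hence the averages

$$\Lambda_{\alpha,\varepsilon}=\frac1{2\varepsilon}\int_0^1\mathbf 1\{|W^Y(t)-W^Y(s_\alpha)|\le\varepsilon\}\,dt$$

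are bounded in every $L^p$. They tend to $\Lambda_\alpha$ almost surely as $\varepsilon\downarrow0$.

Expand $E[h_\infty\Lambda_{1,\varepsilon}^{q_1}\Lambda_{2,\varepsilon}^{q_2}]$ as an integral over $t\in[0,1]^q$. The integrand tends to $Q(t)$ almost everywhere. It is dominated by a constant times the product of the inverse square roots of the gaps, which is integrable. Thus $\int Q=E[h_\infty\Lambda_1^{q_1}\Lambda_2^{q_2}]$, and (16) is proved.

*Step 5: convergence in distribution.* The Gaussian tails allow us to apply the method of moments under the finite measures $F_nh_n\,dP$. If $k_1$ is constant, $(M_1,M_2)$ converges to a pair that, given $W^Y$, consists of independent Poisson variables with means $k_1u_\alpha\Lambda_\alpha$. If $k_1\to\infty$, then $(M_1,M_2)/k_1$ converges to $(u_1\Lambda_1,u_2\Lambda_2)$. In both cases (15) gives

$$E\left[F_nh_n\prod_{\alpha=1}^2\mathbf 1\{B_{i_\alpha}\ge1/u_\alpha\}\right]\to\bar F\;E\left[h_\infty\prod_{\alpha=1}^2\mathbf 1\{\Lambda_\alpha G^{(\alpha)}\ge1/u_\alpha\}\right]$$

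for all $u_1,u_2$ outside a countable set.

The coordinates of $(W^Y(s))_{s\in T}$ are almost surely distinct, and $\Lambda_\alpha>0$. These test functions therefore determine the joint limit of $A'_{i_1},A'_{i_2},B_{i_1},B_{i_2}$ and the finite-dimensional marginals of $W_n^Y$. Tightness of $W_n^Y$ gives convergence jointly with the whole path. Finally, Lemma 3 allows us to replace $A'_{i_\alpha}$ by $A_{i_\alpha}$. □
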